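# SPEED-OPTIMAL INDUCTION BEYOND DYNAMIC COHERENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nielsen and Wofsey showed that finitely many conjectures about the limiting relative frequency of a binary outcome extend to a speed-optimal inductive method exactly when they are dynamically coherent. This paper solves the extension problem for arbitrary sets of conjectures, finite or infinite, and for any finite number of outcomes, with error measured by any real-valued, continuous, strictly proper scoring rule. An extension exists exactly when the conjectures are convergent and satisfy a convexity condition called balance. Balance reduces to dynamic coherence in the finite binary case, but not in general. With two outcomes, there are convergent, dynamically coherent methods that are not speed-optimal, which answers a question of Nielsen and Wofsey. With three or more outcomes and Euclidean error, dynamic coherence is neither necessary nor sufficient for speed-optimal extension, even in the short run.

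**Keywords.** Dynamic coherence; induction; limiting relative frequencies; proper scoring rules; Reichenbach; speed-optimality

## 1. Introduction

Reichenbach defended induction on the ground that a simple rule, which conjectures the frequency observed so far, finds the limiting relative frequency whenever there is one to be found.[1] The familiar difficulty is that too many other rules do the same. A method can say anything at all for a million trials and still converge.[2]

Juhl (1994) proposed to narrow the field by discarding every method that some rival outpaces. He called the survivors *speed-optimal* and asked whether they obey any short-run constraint. Nielsen and Wofsey (2019) found that they do. Their main theorem says that finitely many conjectures about a binary experiment can be completed to a speed-optimal method if and only if they are *dynamically coherent*: no conjecture is certain to be followed by a higher one, or certain to be followed by a lower one. As far as I know, this is the strongest existing result on Juhl's question.

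The theorem has two restrictions. It covers only finitely many conjectures, whereas a standing policy, such as a rule for what to say after every hundredth trial, fixes infinitely many. Even when all conjectures are fixed, Nielsen and Wofsey leave open whether convergence and coherence together suffice for speed-optimality. And it covers only two outcomes, so it applies to coins but not to dice.

The aim of this paper is to remove both restrictions. Take any finite number of outcomes, and measure error by any real-valued, continuous, strictly proper scoring rule. The main result is that an arbitrary set of conjectures has a speed-optimal extension if and only if it is convergent and *balanced*. Roughly, balance requires each conjecture to be an average of frequencies that could later be approached without the error ever exceeding its present size.

The theorem of Nielsen and Wofsey is a special case, and both of its restrictions turn out to be needed for the equivalence with coherence. Their open question has a negative answer. In fact, no Borel condition singles out the speed-optimal methods among the convergent, coherent ones. And with three outcomes, a speed-optimal method can be incoherent at the very first observation.

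Section 2 sets up the framework. Section 3 introduces balance and shows that it characterizes speed-optimality. Section 4 contains the main result, and section 5 compares balance with dynamic coherence. Section 6 discusses the results and their limits, and section 7 concludes. The longer proofs are collected in the Appendix.

[1] Reichenbach (1938, 1949).

[2] Salmon (1966).

## 2. Mathematical Preliminaries

Fix $k\ge2$ and call $0,\dots,k-1$ *outcomes*. Let $\mathcal C$ be the space of infinite sequences of outcomes with the product topology, which is compact and metrizable. Let $\mathcal S$ be the set of finite strings of outcomes, including the empty string $\varnothing$. Write $|s|$ for the length of $s$ and $\sigma^n$ for the first $n$ terms of $\sigma$. The relations $\sqsubseteq$ and $\sqsubset$ mean "is an initial segment of" and "is a proper initial segment of." Subscripts, as in $\sigma_j$, index whole sequences.

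Let $\Delta\subseteq\mathbb R^k$ be the simplex of probability vectors, with vertices $e_0,\dots,e_{k-1}$, and write $\operatorname{conv}$ for convex hull. The *straight rule* $sr$ assigns to each nonempty string its vector of relative frequencies, and to $\varnothing$ the center of $\Delta$. Let $\mathcal C_{\rm conv}$ be the set of $\sigma$ for which
$$\ell(\sigma)=\lim_n sr(\sigma^n)$$
exists. For each $p\in\Delta$, every string can be continued to a sequence $\sigma$ with $\ell(\sigma)=p$. When $k=2$, we identify $\Delta$ with $[0,1]$ by recording the frequency of 1s.

A *partial method* is a function $f:A\to\Delta$, where $A$ is any subset of $\mathcal S$. It is *finite* if $A$ is finite, and it is a *method* if $A=\mathcal S$. It is *convergent* if, for each $\sigma\in\mathcal C_{\rm conv}$ with infinitely many initial segments in $A$, the values of $f$ on those segments tend to $\ell(\sigma)$. Finite partial methods are vacuously convergent. If $s\in A$ and $s\sqsubset\sigma$, let
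$$V_f(s,\sigma)=\{f(t):t\in A,\ s\sqsubseteq t\sqsubset\sigma\}.$$
These are the conjectures that $f$ makes along $\sigma$ from $s$ onward.

The error of conjecturing $x$ when the true limit is $p$ will be written $d(p,x)$. Throughout the paper, $d$ is a fixed *divergence*, by which I mean a continuous function $d:\Delta\times\Delta\to[0,\infty)$ such that

**(D1)** $d(p,x)=0$ if and only if $p=x$;

**(D2)** for all $x,y\in\Delta$, the function $p\mapsto d(p,x)-d(p,y)$ is affine.

Every real-valued, continuous, strictly proper scoring rule $S$, understood as a penalty, yields the divergence $d(p,x)=\sum_a p_a\,(S(a,x)-S(a,p))$.[3] The Brier score yields $d(p,x)=\|p-x\|^2$, which I call *Euclidean error*.

One consequence of the axioms is that moving straight toward the truth reduces error:
$$\text{if } y\ne x \text{ lies on the segment from } x \text{ to } p, \text{ then } d(p,y)<d(p,x).\tag{1}$$
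Indeed, the affine function $d(\cdot,x)-d(\cdot,y)$ is negative at $x$ and positive at $y$, and so it is positive at $p$.

[3] See Gneiting and Raftery (2007). The logarithmic score takes infinite values and is not covered.

## 3. Speed-Optimality

Let $\phi$ and $\psi$ be convergent methods. Following Juhl, say that $\psi$ *beats* $\phi$ on $\sigma\in\mathcal C_{\rm conv}$ and $\epsilon>0$ if, for some $m$,
$$d(\ell(\sigma),\psi(\sigma^n))\le\epsilon<d(\ell(\sigma),\phi(\sigma^m))\quad\text{for all }n\ge m.$$
The method $\psi$ is *faster* than $\phi$ if it beats $\phi$ somewhere and $\phi$ beats it nowhere. A convergent method is *speed-optimal* if no convergent method is faster. For two outcomes and Euclidean error, this is exactly the notion studied by Juhl and by Nielsen and Wofsey.

For any method $\phi$ and any $s\sqsubset\sigma\in\mathcal C_{\rm conv}$, put
$$\epsilon_\phi(s,\sigma)=\sup_{n\ge|s|}d(\ell(\sigma),\phi(\sigma^n)).$$
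Write $\psi\preceq\phi$ if $\epsilon_\psi\le\epsilon_\phi$ everywhere. A method $\phi$ is convergent just in case $\epsilon_\phi(\sigma^n,\sigma)\to0$ for all $\sigma\in\mathcal C_{\rm conv}$. So if $\psi\preceq\phi$ and $\phi$ is convergent, then $\psi$ is convergent. Also, $\psi$ beats $\phi$ somewhere just in case $\epsilon_\psi(s,\sigma)<\epsilon_\phi(s,\sigma)$ for some $s$ and $\sigma$. Hence $\psi$ is faster than $\phi$ just in case $\psi\preceq\phi$ and not $\phi\preceq\psi$.

Following Nielsen and Wofsey, let
$$I_{\phi,s}=\{y\in\Delta: d(\ell(\sigma),y)\le\epsilon_\phi(s,\sigma)\text{ for all }\sigma\in\mathcal C_{\rm conv}\text{ extending }s\},$$
and call $\phi$ *rigid* if $I_{\phi,s}=\{\phi(s)\}$ for every $s$. Since $\epsilon_\phi(\sigma^n,\sigma)$ is nonincreasing in $n$,
$$\psi\preceq\phi\quad\text{if and only if}\quad\psi(s)\in I_{\phi,s}\text{ for all }s.\tag{2}$$

We now need a way to tell, from a partial method alone, what holds a conjecture in place. Suppose that some continuation of $s$ has limiting frequency $p$, and that no later conjecture along it is farther from $p$ than the conjecture at $s$. Then moving the conjecture at $s$ away from $p$ would cost speed. We will call such a $p$ a target. The definition also has to cover cases in which this situation is only approximated.

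Let $f:A\to\Delta$ and $s\in A$. A point $p\in\Delta$ is a *target* of $f$ at $s$ if there are $\sigma_1,\sigma_2,\ldots\in\mathcal C_{\rm conv}$, all extending $s$ and converging to some $\tau\in\mathcal C$, such that

**(T1)** $\ell(\sigma_j)\to p$;

**(T2)** $\sup\{d(p,y):y\in V_f(s,\sigma_j)\}\to d(p,f(s))$;

**(T3)** either $\tau\notin\mathcal C_{\rm conv}$ or $d(p,\ell(\tau))\le d(p,f(s))$.

The situation described above is the case in which every $\sigma_j$ equals $\tau$. In general, each initial segment of $\tau$ is shared by all but finitely many $\sigma_j$, so (T2) implies
$$d(p,y)\le d(p,f(s))\quad\text{for all }y\in V_f(s,\tau).\tag{3}$$
In particular, (T3) follows from (T2) when $f$ is convergent and $A=\mathcal S$.

Let $K_f(s)$ be the set of targets of $f$ at $s$. Say that $f$ is *balanced at* $s$ if
$$f(s)\in\operatorname{conv}K_f(s),$$
and that $f$ is *balanced* if it is balanced at every $s\in A$.[4]

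**Example 1.** Along $saaa\ldots$, the conjectures of the straight rule move from $sr(s)$ directly toward $e_a$. By (1), every vertex is a target at every string. So the straight rule is balanced, for every $k$ and $d$.

**Theorem 1.** *For a convergent method $\phi$, the following are equivalent: (i) $\phi$ is speed-optimal; (ii) $\phi$ is rigid; (iii) $\phi$ is balanced.*

For two outcomes and Euclidean error, the equivalence of (i) and (ii) is Theorem 1 of Nielsen and Wofsey (2019).

[4] There is a precedent for discrete hypotheses. Schulte (1999) characterizes the methods that are undominated in convergence time by the requirement that each conjecture be retained forever on some continuation of the data.

## 4. Speed-Optimal Extensions

We can now state the main result.

**Theorem 2.** *Let $k\ge2$, let $d$ be any divergence, and let $A$ be any subset of $\mathcal S$. A partial method $f:A\to\Delta$ extends to a speed-optimal convergent method if and only if $f$ is convergent and balanced.*

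Nielsen and Wofsey build their extensions by filling in a finite tree one string at a time and then appending a biased straight rule. When $A$ is infinite, there is no horizon beyond which such a rule can take over, and a different construction is needed. The proof of Theorem 2 first extends $f$ to a convergent method that is balanced at the strings in $A$, with no attempt at balance elsewhere. It then speeds that method up as far as possible. Balance guarantees that the second step leaves the values on $A$ untouched.

For finite domains, the limits drop out of the criterion. What remains answers Juhl's question about the short run for any finite number of outcomes.

**Corollary 1.** *Let $f:A\to\Delta$ be finite. Then $f$ extends to a speed-optimal convergent method if and only if, for every $s\in A$,*
$$f(s)\in\operatorname{conv}\bigcup_{\tau\sqsupset s}\{p\in\Delta: d(p,y)\le d(p,f(s))\text{ for all }y\in V_f(s,\tau)\}.$$

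To see this, note that the union contains $K_f(s)$ by (3). Conversely, suppose that $p$ belongs to the set indexed by $\tau$. Alter $\tau$ beyond the length of the longest string in $A$ so that its limiting frequency becomes $p$. The resulting sequence, taken as every $\sigma_j$, shows that $p$ is a target. So the union equals $K_f(s)$. By (D2), it is a finite union of polytopes.

For infinite domains, clause (T3) cannot be omitted.

**Example 2.** Let $k=2$ and fix $\tau\in\mathcal C$. For $n\ge0$, let $t_n$ be $\tau^{n+1}$ with its last bit reversed. Set $f(\varnothing)=0$ and $f(t_n)=1/(n+1)$, and leave $f$ undefined elsewhere. Then $f$ is vacuously convergent, and every point is a target at each $t_n$. So $f$ has a speed-optimal extension just in case $0$ is a target at $\varnothing$.

The sequences $\sigma_j=t_j000\ldots$ converge to $\tau$ and satisfy (T1) and (T2) for $p=0$. By (3), no limit other than $\tau$ is possible. Thus (T3) decides the matter: $f$ has a speed-optimal extension if and only if $\tau\notin\mathcal C_{\rm conv}$ or $\ell(\tau)=0$.

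## 5. Dynamic Coherence

Say that $A$ *covers* $s$ if every sequence extending $s$ has an initial segment in $A$ that properly extends $s$. In that case, let $c_A(s)$ be the set of minimal proper extensions of $s$ in $A$. A partial method $f:A\to\Delta$ is *dynamically coherent* if
$$f(s)\in\operatorname{conv}\{f(t):t\in c_A(s)\}$$
whenever $s\in A$ is covered by $A$. For two outcomes, this agrees with Nielsen and Wofsey's definitions for finite partial methods and for methods.

Consider two outcomes first. Here balance can be expressed in terms of order. Say that $f$ *can stay low* at $s\in A$ if there are $\sigma_1,\sigma_2,\ldots\in\mathcal C_{\rm conv}$, all extending $s$ and converging to some $\tau$, such that

**(L1)** $\sup\big(V_f(s,\sigma_j)\cup\{\ell(\sigma_j)\}\big)\to f(s)$;

**(L2)** either $\tau\notin\mathcal C_{\rm conv}$ or $\ell(\tau)\le f(s)$.

Define *can stay high* in the same way, with $\inf$ and $\ge$ in place of $\sup$ and $\le$.

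**Theorem 3.** *Let $k=2$ and $A\subseteq\mathcal S$. A partial method $f:A\to[0,1]$ extends to a speed-optimal convergent method if and only if it is convergent and, at every $s\in A$, it can stay low and can stay high. In particular, for two outcomes the choice of divergence makes no difference.*

This contains the main theorem of Nielsen and Wofsey. Suppose that $A$ is finite. Then $f$ can stay low at $s$ just in case some $\tau\sqsupset s$ has $V_f(s,\tau)\subseteq[0,f(s)]$, since such a $\tau$ can be made to end in 0s. If $A$ covers $s$, such a $\tau$ passes through some $t\in c_A(s)$ with $f(t)\le f(s)$. Conversely, if every covered string in $A$ has such a successor, we can follow successors until we reach an uncovered string, and then avoid $A$ forever. Staying high is symmetric. So for finite $A$, the condition in Theorem 3 is dynamic coherence.

At the other extreme, when $A=\mathcal S$, the condition becomes coherence under optional stopping.[5] Call a set $B$ of extensions of $s$ a *stopping set* for $s$ if every $\sigma\in\mathcal C_{\rm conv}$ extending $s$ has an initial segment in $B$.

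**Corollary 2.** *Let $k=2$. A convergent method $\phi$ is speed-optimal if and only if*
$$\inf_{t\in B}\phi(t)\le\phi(s)\le\sup_{t\in B}\phi(t)$$
*for every string $s$ and every stopping set $B$ for $s$.*

A stopping set need not catch the sequences that lack a limiting frequency. This is why the open question of Nielsen and Wofsey has a negative answer.

**Example 3.** Fix a binary sequence $\tau\notin\mathcal C_{\rm conv}$. Let $\phi(s)=0$ if $s\sqsubset\tau$. Otherwise write $s=uv$, where $u$ is the shortest initial segment of $s$ that disagrees with $\tau$, and let
$$\phi(s)=\frac{1+\text{the number of 1s in }v}{1+|v|}.\tag{4}$$
(The restarted rule (4) is borrowed from the proof of Nielsen and Wofsey's Lemma 1.)

Every sequence in $\mathcal C_{\rm conv}$ eventually leaves $\tau$, so $\phi$ is convergent. It is also dynamically coherent: on $\tau$, one of the two next conjectures equals the present one, and off $\tau$ we have $\phi(s0)\le\phi(s)\le\phi(s1)$. But the first departures from $\tau$ form a stopping set for $\varnothing$ on which $\phi=1$, while $\phi(\varnothing)=0$. So $\phi$ is not speed-optimal.

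One might hope to close the gap by adding further inequalities to dynamic coherence. The next result rules out any countable list of inequalities that each involve finitely many conjectures, and any condition built from these by countable conjunctions, countable disjunctions, and negations. Give $[0,1]^{\mathcal S}$ the product topology.

**Proposition 1.** *Let $k=2$. There is no Borel set $W\subseteq[0,1]^{\mathcal S}$ such that a convergent, dynamically coherent method is speed-optimal if and only if it belongs to $W$.*

With more outcomes, balance and coherence already differ on finite domains.

**Example 4.** Take three outcomes and Euclidean error, and let
$$f(\varnothing)=(\tfrac13,\tfrac13,\tfrac13),\quad f(0)=(\tfrac12,\tfrac14,\tfrac14),\quad f(1)=(\tfrac12,\tfrac12,0),\quad f(2)=(\tfrac12,0,\tfrac12).$$
The conjectured frequency of outcome 0 rises from $1/3$ to $1/2$ whatever is observed, so $f$ is incoherent. Yet for each outcome $a$,
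$$d(e_a,f(a))\le\tfrac12<\tfrac23=d(e_a,f(\varnothing)).$$
So every vertex is a target at $\varnothing$, and by Corollary 1, $f$ has a speed-optimal extension.

**Proposition 2.** *Let $k\ge3$.*

*(i) For every divergence, some finite partial method is not dynamically coherent but has a speed-optimal convergent extension.*

*(ii) For Euclidean error, some finite partial method is dynamically coherent but has no speed-optimal convergent extension.*

[5] On the role of stopping times in probabilistic reflection principles, see Schervish et al. (2004).

## 6. Discussion

Nielsen and Wofsey draw two morals from their theorem: that a long-run criterion can constrain the short run, and that the constraint is one we already had reason to care about. The first holds in the present setting. For example, a method cannot be speed-optimal if it conjectures $x$ now and will conjecture the same $y\ne x$ after every possible observation. By (3), each target $p$ would satisfy $d(p,y)\le d(p,x)$. By (D2), so would every average of targets, and $x$ does not.

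The second moral needs qualification. Coherence makes the present conjecture an average of possible next conjectures. Balance makes it an average of targets. In the finite binary case the two requirements coincide. With three outcomes, a revision can approach the truth overall while drifting predictably in one coordinate, as in Example 4, and speed-optimality need not penalize the drift.

Nielsen and Wofsey also ask whether convergent binary methods that satisfy the martingale equation $\phi(s)=(\phi(s0)+\phi(s1))/2$ are speed-optimal. There are no such methods. Under fair coin tossing, $\phi(\sigma^n)$ would be a bounded martingale tending almost surely to $1/2$. Then $\phi$ would be constantly $1/2$, and it would miss the limit on $000\ldots$.

The proofs below use the finiteness and continuity of $d$, together with (D2). They therefore do not settle the extension problem for the logarithmic score, or for total variation distance with three or more outcomes. I also do not know whether Proposition 2(ii) holds for every divergence.

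## 7. Conclusion

For finitely many outcomes and any real-valued, continuous, strictly proper scoring rule, the conjectures that are compatible with speed-optimal convergence are exactly those that are convergent and balanced. Dynamic coherence is the form this condition takes for finitely many conjectures about two outcomes. For complete binary methods, it must be strengthened to coherence under optional stopping. For three or more outcomes, it is not required at all.

## Appendix

### Proof of Theorem 1

We need two lemmas. The first is the projection inequality behind de Finetti's (1974) dominance theorem and its extension to proper scoring rules by Predd et al. (2009, Proposition 3). A proof from (D1) and (D2) is included for completeness. The second lemma adapts the other half of their argument.

**Lemma 1.** *Let $H\subseteq\Delta$ be nonempty, compact, and convex, let $x\in\Delta\setminus H$, and let $y$ minimize $d(\cdot,x)$ on $H$. Then $d(p,y)<d(p,x)$ for all $p\in H$.*

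*Proof.* Let $p\in H$ and $0<\theta<1$. Put $y_\theta=(1-\theta)y+\theta p$ and $L=d(\cdot,x)-d(\cdot,y_\theta)$. Then $L(y_\theta)=d(y_\theta,x)\ge d(y,x)$, while $L(y)\le d(y,x)$. Since $L$ is affine, $L(p)\ge d(y,x)$. Letting $\theta\to0$ gives $d(p,x)-d(p,y)\ge d(y,x)>0$. $\square$

**Lemma 2.** *If a method $\phi$ is balanced at $s$, then $I_{\phi,s}=\{\phi(s)\}$.*

*Proof.* Clearly $\phi(s)\in I_{\phi,s}$. Let $y\in I_{\phi,s}$, and let $p$ be a target at $s$ with witnesses $\sigma_j$. By (T1), (T2), and the uniform continuity of $d$, we have $\epsilon_\phi(s,\sigma_j)\to d(p,\phi(s))$. Since $d(\ell(\sigma_j),y)\le\epsilon_\phi(s,\sigma_j)$, it follows that $d(p,y)\le d(p,\phi(s))$. By (D2), this inequality holds for all $p\in\operatorname{conv}K_\phi(s)$. Taking $p=\phi(s)$ gives $y=\phi(s)$. $\square$

*Proof of Theorem 1.* Lemma 2 shows that (iii) implies (ii), and (2) shows that (ii) implies (i). Suppose, then, that $\phi$ is not balanced at $s$, and put $x=\phi(s)$. We construct a faster method.

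The first step is to find $y\in\Delta$ such that
$$d(\ell(\sigma),y)<\epsilon_\phi(s,\sigma)\quad\text{for all }\sigma\in\mathcal C_{\rm conv}\text{ extending }s.\tag{5}$$
Let $G\subseteq\Delta\times\mathbb R$ be the closure of the set of pairs $(\ell(\sigma),\epsilon_\phi(s,\sigma))$ for such $\sigma$. It is compact, and $r\ge d(p,x)$ for all $(p,r)\in G$. Let
$$K=\{p:(p,d(p,x))\in G\},$$
which is also compact.

Every $p\in K$ is a target at $s$. Indeed, the definition of $G$ and uniform continuity supply sequences $\sigma_j$ satisfying (T1) and (T2). A subsequence converges to some $\tau$, and (T3) follows from (3) because $\phi$ is convergent. Hence $x\notin\operatorname{conv}K$.

If $K$ is empty, then $y=x$ satisfies (5). Otherwise $\operatorname{conv}K$ is nonempty and compact, so there is an affine function $h$ with $h(x)=0$ and $h>1$ on $K$. For $0<\lambda\le1$, let $y_\lambda$ minimize $d(\cdot,x)$ on
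$$H_\lambda=\{p\in\Delta:h(p)\ge\lambda\}.$$
For any fixed $q\in K$, the point $x+\lambda(q-x)$ lies in $H_\lambda$. So as $\lambda\to0$ we have $d(y_\lambda,x)\to0$, and therefore $y_\lambda\to x$ by compactness and (D1).

Now let $(p,r)\in G$. If $h(p)\ge1$, Lemma 1 gives $d(p,y_\lambda)<d(p,x)\le r$. On the compact part of $G$ where $h(p)\le1$, the continuous function $r-d(p,x)$ is positive, and so it is bounded away from zero. For small $\lambda$, uniform continuity gives $d(p,y_\lambda)<r$ throughout this part too. Thus $y=y_\lambda$ satisfies (5).

The second step follows the strategy of Nielsen and Wofsey's proof of their Theorem 1. Call a string $t$ *slack* if (5) holds, for this same $y$, with $t$ in place of $s$. Choose $\sigma\in\mathcal C_{\rm conv}$ extending $s$ with $\ell(\sigma)\ne y$. Since $\epsilon_\phi(\sigma^n,\sigma)\to0$, long initial segments of $\sigma$ are not slack. As $s$ is slack, there are a slack string $t$ and an outcome $a$ such that $ta$ is not slack. So some $\rho\in\mathcal C_{\rm conv}$ extending $ta$ satisfies
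$$\epsilon_\phi(ta,\rho)\le d(\ell(\rho),y)<\epsilon_\phi(t,\rho).$$
Let $\psi$ agree with $\phi$ except that $\psi(t)=y$. Since $t$ is slack, $y\in I_{\phi,t}$, and so $\psi\preceq\phi$ by (2). Moreover,
$$\epsilon_\psi(t,\rho)=d(\ell(\rho),y)<\epsilon_\phi(t,\rho).$$
Hence $\psi$ is faster than $\phi$. $\square$

### Proof of Theorem 2

The following lemma uses a compactness argument familiar from complete class theorems in statistical decision theory (compare Wald, 1950).

**Lemma 3.** *For every convergent method $\psi$, there is a speed-optimal convergent method $\phi\preceq\psi$.*

*Proof.* For any method $\chi$, the set $\{\phi:\phi\preceq\chi\}$ equals $\prod_s I_{\chi,s}$ by (2). It is therefore a nonempty compact subset of $\Delta^{\mathcal S}$. As $\chi$ ranges over a $\preceq$-chain, these sets are nested, and so they have a common point. Thus every chain has a lower bound. By Zorn's lemma, there is a $\preceq$-minimal $\phi\preceq\psi$. It is convergent because $\psi$ is, and it is speed-optimal by minimality. $\square$

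*Proof of Theorem 2.* Suppose that a speed-optimal convergent method $\phi$ extends $f$. Then $f$ is convergent. For $s\in A$ and $\sigma\sqsupset s$, we have $f(s)\in V_f(s,\sigma)\subseteq V_\phi(s,\sigma)$, and so $K_\phi(s)\subseteq K_f(s)$. Since $\phi$ is balanced by Theorem 1, $f$ is balanced.

Conversely, suppose that $f$ is convergent and balanced.

*Step 1: an extension $\psi$.* For each $s\in A$, choose a finite set $P_s\subseteq K_f(s)$ with $f(s)\in\operatorname{conv}P_s$. For each pair $w=(s,p)$ with $s\in A$ and $p\in P_s$, fix witnesses $\sigma_{w,j}\to\tau_w$ to (T1)–(T3). Define
$$r_{w,j}=\sup\{d(p,y):y\in V_f(s,\sigma_{w,j})\cup\{\ell(\sigma_{w,j})\}\},$$
$$B_{w,j}=\{y\in\Delta:d(p,y)\le r_{w,j}\}.$$
Then $r_{w,j}\ge d(p,f(s))$, and by (T1) and (T2),
$$r_{w,j}\to d(p,f(s))\quad\text{as }j\to\infty.\tag{6}$$

Say that $(w,j)$ *applies* to a string $t$ if $s\sqsubseteq t\sqsubset\sigma_{w,j}$. Let $D_t$ be the intersection of the sets $B_{w,j}$ over all $(w,j)$ that apply to $t$, with $D_t=\Delta$ if none applies.

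If $t$ has an initial segment in $A$, and $u$ is the longest one, then
$$f(u)\in D_t.\tag{7}$$
This is because $s\sqsubseteq u\sqsubset\sigma_{w,j}$ whenever $(w,j)$ applies to $t$. If $t$ has no initial segment in $A$, then $D_t=\Delta$. So each $D_t$ is nonempty and compact.

For $t\in A$, let $\psi(t)=f(t)$. For $t\notin A$, let $\psi(t)$ be a point of $D_t$ at least Euclidean distance from $sr(t)$. By (7), $\psi(t)\in D_t$ for every $t$.

*Step 2: $\psi$ is convergent.* Let $\sigma\in\mathcal C_{\rm conv}$ and $q=\ell(\sigma)$. We claim that the Euclidean distance $\operatorname{dist}(q,D_{\sigma^n})$ tends to 0. If $\sigma$ has infinitely many initial segments in $A$, this follows from (7) and the convergence of $f$.

Otherwise, only finitely many pairs $w=(s,p)$ have $s\sqsubset\sigma$. Consider one of them.

- If $\tau_w=\sigma$, then (T3) gives $q\in B_{w,j}$ for all $j$.
- If $\tau_w\ne\sigma$, choose $m$ such that $\tau_w$ does not extend $\sigma^m$. Then $\sigma_{w,j}$ extends $\sigma^m$ for only finitely many $j$. So for all large $n$, the pair $(w,j)$ applies to $\sigma^n$ only if $\sigma_{w,j}=\sigma$. In that case $q\in B_{w,j}$ by the definition of $r_{w,j}$.

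Hence $q\in D_{\sigma^n}$ for all large $n$, which proves the claim.

When $\sigma^n\notin A$, the choice of $\psi(\sigma^n)$ gives
$$\|\psi(\sigma^n)-q\|\le2\|sr(\sigma^n)-q\|+\operatorname{dist}(q,D_{\sigma^n}),$$
and the right side tends to 0. When $\sigma^n\in A$, the method $\psi$ agrees with the convergent partial method $f$. So $\psi(\sigma^n)\to q$.

*Step 3: speeding up $\psi$.* Let $w=(s,p)$ with $s\in A$ and $p\in P_s$. Since $\psi(t)\in D_t$ for all $t$, we have
$$f(s)\in V_\psi(s,\sigma_{w,j})\subseteq B_{w,j}.$$
By (6), the sequences $\sigma_{w,j}$ satisfy (T2) for $\psi$. Conditions (T1) and (T3) are unchanged. So $P_s\subseteq K_\psi(s)$, and $\psi$ is balanced at $s$. By Lemma 2, $I_{\psi,s}=\{f(s)\}$ for every $s\in A$.

By Lemma 3, there is a speed-optimal convergent $\phi\preceq\psi$. By (2), $\phi(s)\in I_{\psi,s}$ for all $s$. Therefore $\phi$ extends $f$. $\square$

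### Proof of Theorem 3

By Theorem 2, it suffices to show that $f$ is balanced if and only if it can stay low and can stay high at every $s\in A$. In $[0,1]$, balance at $s$ means that there is a target $\le f(s)$ and a target $\ge f(s)$. We treat staying low; the argument for staying high is symmetric. By (1), $d(p,\cdot)$ is strictly decreasing on $[0,p]$ and strictly increasing on $[p,1]$.

Suppose that $p\le f(s)$ is a target at $s$, with witnesses $\sigma_j\to\tau$. Since $d(p,\cdot)$ is strictly increasing on $[f(s),1]$, (T2) gives $\sup V_f(s,\sigma_j)\to f(s)$. Together with (T1), this yields (L1). For the same reason, (T3) yields (L2). So $f$ can stay low at $s$.

Conversely, suppose that $f$ can stay low at every string in $A$.

*Claim. For each $u\in A$ and $\delta>0$, there is $\sigma\in\mathcal C_{\rm conv}$ extending $u$ such that*
$$V_f(u,\sigma)\subseteq[\ell(\sigma)-\delta,\ f(u)+\delta].$$
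*In particular, $\ell(\sigma)\le f(u)+\delta$.*

To prove the claim, let $R$ be the set of $t\in A$ extending $u$ such that $f(v)\le f(u)+\delta$ for all $v\in A$ with $u\sqsubseteq v\sqsubseteq t$. Note that $u\in R$. Let $m=\inf_{t\in R}f(t)$, and choose $t\in R$ with $f(t)\le\min(f(u),m+\delta/2)$. By (L1) at $t$, there is $\sigma\in\mathcal C_{\rm conv}$ extending $t$ such that $\ell(\sigma)$ and all members of $V_f(t,\sigma)$ are at most $f(t)+\delta/2$. Every $v\in A$ with $u\sqsubseteq v\sqsubset\sigma$ then belongs to $R$. So $V_f(u,\sigma)\subseteq[m,f(u)+\delta]$, and $\ell(\sigma)\le m+\delta$. This proves the claim.

Now fix $s\in A$ and put $x=f(s)$. We find a target $p\le x$ at $s$.

*Case 1: some $u\in A$ extending $s$ has $f(u)<x$, while $f(v)=x$ for all $v\in A$ with $s\sqsubseteq v\sqsubset u$.* Put $z=(f(u)+x)/2$ and $\eta=\min_{q\in[0,z]}d(q,x)>0$. Choose $\delta\in(0,z-f(u)]$ so small that $d(q,y)\le\eta$ whenever $|q-y|\le\delta$. Take $\sigma$ from the claim, and let $p=\ell(\sigma)$. Then $p\le z$ and $V_f(s,\sigma)\subseteq[p-\delta,x]$.

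Every $y\in V_f(s,\sigma)$ satisfies $d(p,y)\le d(p,x)$. This holds by the choice of $\delta$ if $y\le p$, and by monotonicity if $y\ge p$. So $p$ is a target, witnessed by $\sigma_j=\sigma$.

*Case 2: there is no such $u$.* Let $\sigma_j\to\tau$ witness that $f$ can stay low at $s$. By (L1), $V_f(s,\tau)\subseteq[0,x]$, and the case assumption then gives $V_f(s,\tau)=\{x\}$. If $\tau\in\mathcal C_{\rm conv}$, then $\ell(\tau)$ is a target, witnessed by $\tau$ alone, and $\ell(\tau)\le x$ by (L2).

Suppose instead that $\tau\notin\mathcal C_{\rm conv}$. Choose positive $\delta_j\to0$ such that the supremum in (L1) is at most $x+\delta_j$. If $V_f(s,\sigma_j)$ has no member below $x$, let $\rho_j=\sigma_j$. Otherwise, let $u_j$ be the shortest string in $A$ with $s\sqsubset u_j\sqsubset\sigma_j$ and $f(u_j)<x$, and obtain $\rho_j$ by applying the claim to $u_j$ and $\delta_j$. In either case,
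$$V_f(s,\rho_j)\subseteq[\ell(\rho_j)-\delta_j,\ x+\delta_j].\tag{8}$$

No $u_j$ is an initial segment of $\tau$, so $\rho_j$ agrees with $\tau$ for as long as $\sigma_j$ does. Hence $\rho_j\to\tau$. Pass to a subsequence along which $\ell(\rho_j)$ converges to some $p$. Since $x\in V_f(s,\rho_j)$, (8) gives $p\le x$. The function $d(p,\cdot)$ is continuous and is at most $d(p,x)$ on $[p,x]$, so (8) also gives (T2). Finally, (T3) holds because $\tau\notin\mathcal C_{\rm conv}$. So $p$ is a target. $\square$

### Proof of Corollary 2

Let $\phi$ be a convergent method. Then $\ell(\sigma)\le\sup V_\phi(s,\sigma)$ whenever $s\sqsubset\sigma\in\mathcal C_{\rm conv}$. If sequences $\sigma_j$ satisfy (L1), then a subsequence converges to some $\tau$ with $V_\phi(s,\tau)\subseteq[0,\phi(s)]$, and (L2) follows. So $\phi$ can stay low at $s$ if and only if
$$\inf\{\sup V_\phi(s,\sigma):s\sqsubset\sigma\in\mathcal C_{\rm conv}\}=\phi(s).$$
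If this holds, then every stopping set $B$ for $s$ has $\inf_B\phi\le\phi(s)$. If it fails, then for some $\delta>0$ the set $\{t\sqsupseteq s:\phi(t)>\phi(s)+\delta\}$ is a stopping set for $s$, and it violates that inequality. Staying high is symmetric. Now apply Theorem 3 with $A=\mathcal S$. $\square$

### Proof of Proposition 1

We first generalize Example 3. Let $F\subseteq\mathcal C$ be a nonempty closed set such that $\ell=0$ on $F\cap\mathcal C_{\rm conv}$. Say that a string is *on* $F$ if it has an extension in $F$, and *off* $F$ otherwise. Let $\phi_F(s)=0$ if $s$ is on $F$. Otherwise define $\phi_F(s)$ by (4), with $u$ the shortest initial segment of $s$ that is off $F$.

The method $\phi_F$ is convergent, since each $\sigma\in\mathcal C_{\rm conv}$ either lies in $F$ and has limit 0, or has an initial segment off $F$. It is dynamically coherent for the reasons given in Example 3. Corollary 2 yields two further facts.

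(a) *If $F\cap\mathcal C_{\rm conv}$ is empty, then $\phi_F$ is not speed-optimal.* The minimal strings off $F$ form a stopping set for $\varnothing$ on which $\phi_F=1$, while $\phi_F(\varnothing)=0$.

(b) *If $F\cap\mathcal C_{\rm conv}$ is dense in $F$, then $\phi_F$ is speed-optimal.* A string on $F$ has an extension in $\mathcal C_{\rm conv}$ along which $\phi_F$ is constant. From a string $s$ off $F$, the conjectures are nonincreasing along $s000\ldots$ and nondecreasing along $s111\ldots$. Every stopping set contains an initial segment of each of the relevant sequences.

By a *tree* we mean a nonempty set of finite sequences of natural numbers that is closed under initial segments. The trees form a closed subspace of $\{0,1\}^{\mathbb N^{<\mathbb N}}$. We use the classical theorem that the set of trees with an infinite branch is complete analytic, and hence not Borel (Kechris, 1995, Section 27.A).

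A *walk* on a tree $T$ is a sequence $(u_n)_{n\ge0}$ in $T$ such that $u_0=\varnothing$ and each $u_{n+1}$ is either $u_n$, or $\varnothing$, or $u_n$ followed by some $i\le n$. Every finite walk can be continued, and there are finitely many choices at each step.

Put $N_n=(n+2)!$. The *code* of a walk is the following binary sequence. Its first $N_0$ terms are 0. For each $n$, the block of positions $N_n+1,\dots,N_{n+1}$ consists of a run of $\lfloor N_n/(|u_n|+1)\rfloor$ ones followed by zeros. Let $F_T$ be the set of codes of walks on $T$. It is nonempty and closed, being a continuous image of the compact set of walks.

In any code, the relative frequency of 1s at the end of block $n$ is at most $2N_n/N_{n+1}$, which tends to 0. Within block $n$, the frequency is greatest at the end of the run of ones, where it equals
$$\frac1{|u_n|+2}+o(1).$$
So the code belongs to $\mathcal C_{\rm conv}$ if and only if $|u_n|\to\infty$, and in that case its limiting frequency is 0. In particular, $\phi_{F_T}$ is defined.

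A walk with $|u_n|\to\infty$ returns to $\varnothing$ only finitely often, and so it traces an infinite branch of $T$. Thus if $T$ has no infinite branch, (a) applies. If $T$ has an infinite branch, any finite walk can be continued by returning to $\varnothing$ and then following that branch, pausing whenever the bound $i\le n$ requires it. Then (b) applies. Hence $\phi_{F_T}$ is speed-optimal if and only if $T$ has an infinite branch.

For each $s$, the value $\phi_{F_T}(s)$ depends only on which members of a fixed finite set belong to $T$. So the map $T\mapsto\phi_{F_T}$ is continuous. If a Borel set $W$ as in the proposition existed, its preimage under this map would be Borel and would equal the set of trees with an infinite branch. This is a contradiction. $\square$

### Proof of Proposition 2

(i) Let $x$ be the center of $\Delta$, and let $y=(e_0+e_1)/2$. Since $k\ge3$, we have $y\ne x$. The affine function $d(\cdot,x)-d(\cdot,y)$ is positive at $y$, and so it is positive at $e_0$ or at $e_1$. Relabeling if necessary, assume that $d(e_0,y)<d(e_0,x)$. Move $y$ slightly toward $e_1$ to obtain $y'\ne y$ with $d(e_0,y')<d(e_0,x)$. Define $f(\varnothing)=x$, $f(0)=y'$, and $f(a)=e_a$ for each outcome $a\ne0$.

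Every vertex is a target at $\varnothing$, and every point is a target at each string of length one. By Corollary 1, $f$ has a speed-optimal extension. But a convex combination of $y',e_1,\dots,e_{k-1}$ that gives outcome 0 positive frequency must put positive weight on $y'$, and it then gives outcome 1 a higher frequency than outcome 0. So $x$ is not such a combination, and $f$ is not dynamically coherent.

(ii) Consider the following points, padded with zeros if $k>3$:
$$x=(.34,.33,.33),\quad y=(.34,.42,.24),\quad z=(.3,.7,0),\quad w=(.4,0,.6),\quad c=(\tfrac13,\tfrac13,\tfrac13).$$
Let a bar denote the result of exchanging the coordinates of outcomes 1 and 2. Then $\bar x=x$, $\bar c=c$, and
$$x=\tfrac12y+\tfrac12\bar y,\qquad y=.6z+.4w,\qquad z=.3e_0+.7e_1.\tag{9}$$

Define a finite partial method by $f(\varnothing)=x$ and the transitions
$$x\to y,\bar y;\qquad y\to z,w;\qquad z\to e_0,e_1;\qquad \bar y\to\bar z,\bar w;\qquad\bar z\to e_0,e_2.$$
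In each transition, outcome 0 leads to the first conjecture listed, and every other outcome leads to the second. After $w$, $\bar w$, or a vertex, $f$ makes no further conjectures. By (9), $f$ is dynamically coherent.

We claim that for every $\tau\in\mathcal C$ and $p\in\Delta$, some $v\in V_f(\varnothing,\tau)$ has $d(p,v)>d(p,c)$. By symmetry, there are three sets $V_f(\varnothing,\tau)$ to consider. For each, the table gives a weighted average $g$ of the functions $d(\cdot,v)$, with $v$ in that set, and the exact values of $g$ at three vertices.

| $V_f(\varnothing,\tau)$ | $g$ | $g(e_0)$ | $g(e_1)$ | $g(e_2)$ |
|---|---|---|---|---|
| $\{x,y,w\}$ | $\frac23d(\cdot,y)+\frac13d(\cdot,w)$ | $.6864$ | $.8464$ | $.6864$ |
| $\{x,y,z,e_0\}$ | $\frac7{10}d(\cdot,z)+\frac3{10}d(\cdot,e_0)$ | $.686$ | $.726$ | $1.706$ |
| $\{x,y,z,e_1\}$ | $\frac{100}{101}d(\cdot,x)+\frac1{101}d(\cdot,e_1)$ | $\frac{67.34}{101}$ | $\frac{67.34}{101}$ | $\frac{69.34}{101}$ |

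Every value exceeds $2/3$, which equals $d(e_a,c)$ for $a=0,1,2$. For $a\ge3$, each listed point $v$ satisfies
$$d(e_a,v)=1+\|v\|^2>1+\|c\|^2=d(e_a,c).$$
So $g-d(\cdot,c)$ is positive at every vertex. It is affine by (D2), and hence positive on all of $\Delta$. This proves the claim.

By the claim and (3), every target $p$ at $\varnothing$ satisfies $d(p,x)>d(p,c)$. By (D2), this inequality holds throughout $\operatorname{conv}K_f(\varnothing)$. It fails at $p=x$. So $f$ is not balanced, and by Theorem 2 it has no speed-optimal extension. $\square$

## References

de Finetti, B. (1974). *Theory of Probability*, Volume 1. John Wiley & Sons.

Gneiting, T. and A. E. Raftery (2007). Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association 102*(477), 359–378.

Juhl, C. F. (1994). The speed-optimality of Reichenbach's straight rule of induction. *The British Journal for the Philosophy of Science 45*(3), 857–863.

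Kechris, A. S. (1995). *Classical Descriptive Set Theory*. Springer.

Nielsen, M. and E. Wofsey (2019). Speed-optimal induction and dynamic coherence. Version of June 28, 2019.

Predd, J. B., R. Seiringer, E. H. Lieb, D. N. Osherson, H. V. Poor, and S. R. Kulkarni (2009). Probabilistic coherence and proper scoring rules. *IEEE Transactions on Information Theory 55*(10), 4786–4792. Numbering follows arXiv:0710.3183.

Reichenbach, H. (1938). *Experience and Prediction*. University of Chicago Press.

Reichenbach, H. (1949). *The Theory of Probability*. University of California Press.

Salmon, W. C. (1966). *The Foundations of Scientific Inference*. University of Pittsburgh Press.

Schervish, M. J., T. Seidenfeld, and J. B. Kadane (2004). Stopping to reflect. *The Journal of Philosophy 101*(6), 315–322.

Schulte, O. (1999). Means-ends epistemology. *The British Journal for the Philosophy of Science 50*(1), 1–31.

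Wald, A. (1950). *Statistical Decision Functions*. John Wiley & Sons.
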